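# Pointwise Replicable Conformal Prediction without a Seed or a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Two analysts who calibrate on independent samples cannot reliably deploy the same conformal classifier unless they share a random seed. We ask whether they need a seed to return the same prediction set for the next input. They do not. For $K$ labels, any score, and any distribution with atomless inputs, we give a deterministic calibrator whose set lies between the split-conformal sets at miscoverage levels $\alpha$ and $\alpha-\varepsilon$. Two runs agree at a fresh input with probability $1-\rho$ once $n\ge 2^{O(\log^*K)}\alpha/(\varepsilon^2\rho^2)$, where $\log^*$ is the iterated logarithm. No density bound or pilot sample is used. The rate $\alpha/(\varepsilon^2\rho^2)$ is optimal even for procedures with a seed, and these also need $n\ge(\log^*K)/8$. The sets are not sublevel sets of the score, and cannot be: the best seedless threshold calibrator needs $\Theta(K^2\alpha/(\varepsilon^2\rho^2))$ points. For arbitrary inputs, disagreement grows by a term linear in the mass of the most likely input, and such a term is unavoidable. We also determine the minimax churn, $\Theta(K\sqrt{\alpha/n}/\varepsilon)$, which a seed does not improve.

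## 1 Introduction

Split conformal prediction turns a score $s(x,y)$ and $n$ calibration points into sets $\mathcal C_\tau(x)=\{y:s(x,y)\le\tau\}$ with coverage at least $1-\alpha$ (Vovk et al., 2005). The sets depend on which points were drawn. Papamichalis, Ruane and Papamichalis (2026), henceforth PRP, found that two honest calibrations of one language model give different answer sets on 45–76% of contexts.

PRP distinguish *identity*, where two classifiers coincide everywhere, from *pointwise agreement*, where they coincide at a fresh input. They show that identity requires a shared seed, even for absolutely continuous inputs. Their method ReCal uses a seed to attain it. If the score density near the target quantile lies between known bounds with ratio $\kappa$ (a margin condition), ReCal needs $O(\kappa^2\alpha(1-\alpha)/(\varepsilon^2\rho^2))$ points. They measure pointwise agreement in experiments but do not study its cost. Yet it is what a patient sees when two hospitals process the same scan.

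**Questions.** Does pointwise agreement need the seed or the margin? If not, how many calibration points does it need? Can it be reached by choosing the threshold more carefully?

**Answers.** For atomless inputs, it needs neither. Our calibrator, PaceCal, has the same dependence on $(\alpha,\varepsilon,\rho)$ as ReCal, with $\kappa^2$ replaced by $2^{O(\log^*K)}$ (Corollary 1). A careful choice of one threshold also works, but costs a factor of exactly $K^2$, up to constants (Theorems 1 and 2).

**What replaces the seed.** Hashing the test input gives no uniform guarantee. A finite-range hash is constant on some set of positive Lebesgue measure, and the population may live there.

PaceCal uses the calibration inputs to find the score values at which many prediction sets would change at once. It adds their mass to the empirical distribution function before taking quantiles. Sampling noise then moves a threshold through only a small part of any such cluster. The position of the test input within the cluster plays the role of ReCal's random offset.

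The cost depends on how many labels per input can change the answer. With one threshold, all $K$ can. We combine several thresholds so that only $2^{O(\log^*K)}$ can.

**Contributions.** **(C1)** Two obstructions without a seed: threshold outputs and atoms of the input law (Theorem 1). **(C2)** A seedless, distribution-free calibrator with finite-sample validity and explicit constants (Theorem 2, Corollaries 1 and 2). **(C3)** Lower bounds for all set-valued procedures, with or without a seed. They match the sample size up to $2^{O(\log^*K)}$ and the churn up to a constant (Theorem 3).

## 2 Related work

**Replicability.** The shared-seed definition and the coin lower bound are due to Impagliazzo et al. (2022). Seedless work has concentrated on short lists of outputs (Chase et al., 2023; Dixon et al., 2023). Closest to us, Hopkins, Impagliazzo and Ye (2025) introduce pointwise replicability for binary PAC learning. They attain it with shared randomness and prove that shared randomness is necessary, by placing a coin on one input of positive mass. Theorem 1(b) adapts that argument. Our upper bound shows that, for calibration with finitely many labels, such atoms are the only reason a seed is needed. Atomlessness also replaces randomization in Dvoretzky, Wald and Wolfowitz (1951), but there the distributions are known and finite in number.

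**Interior points.** Recursing on the scale of a dyadic interval is a standard route to $\log^*$ bounds in differential privacy (Beimel et al., 2013; Bun et al., 2015; Kaplan et al., 2020). It underlies the replicable medians of Impagliazzo et al. (2022) and Bun et al. (2023). The latter has polynomial dependence on $\log^*K$ and could be run separately at each test input, but it needs a seed. We borrow the recursion. What we add is that its output depends on few comparisons, drawn from a set that grows monotonically with the uncertainty (Lemma 1). Our $\log^*K$ lower bound uses the Ramsey method of Alon et al. (2019).

**Conformal prediction.** The seedless variant of ReCal confines analysts to two adjacent thresholds under the margin condition. This does not give pointwise agreement (Proposition 1). Min et al. (2026) study the variability of set size across calibrations, whereas we require equal sets.

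## 3 Preliminaries: calibration and pointwise agreement

Inputs lie in a standard Borel space, labels lie in $\{1,\dots,K\}$, and $s$ is a fixed measurable score. The sample consists of $n$ i.i.d. pairs $(X_i,Y_i)\sim P$. Let $F$ and $\hat F$ be the true and empirical distribution functions of $S_i=s(X_i,Y_i)$. Write $G^{-1}(u)=\inf\{t:G(t)\ge u\}$. Throughout,
$$0<\alpha\le\tfrac12,\qquad p=1-\alpha,\qquad 0<\varepsilon\le\alpha/4 .$$
Standard split conformal uses $\tau=S_{(k)}$ with $k=\lceil p(n+1)\rceil$. We write $\log^*K$ for the number of applications of $\log_2$ that bring $K$ to at most $1$.

A procedure is a jointly measurable map from the sample, an input $x$ and its random coins to a set $\hat{\mathcal C}(x)$. It is *seedless* if the two analysts' coins are independent. It is a *threshold calibrator* if $\hat{\mathcal C}=\mathcal C_\tau$ with $\tau$ chosen without seeing $x$.

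**Definition 1 (Disagreement, churn, accuracy).** Let $\hat{\mathcal C},\hat{\mathcal C}'$ be runs on independent samples, and let $X$ be one fresh input given to both. Following PRP, the *pointwise disagreement* and the *churn* are
$$\rho_P=\mathbb P[\hat{\mathcal C}(X)\ne\hat{\mathcal C}'(X)],\qquad \chi_P=\mathbb E\,|\hat{\mathcal C}(X)\,\triangle\,\hat{\mathcal C}'(X)|.$$
We call the procedure *$(\varepsilon,\delta)$-accurate* at $P$ if, with probability at least $1-\delta$,
$$\{y:s(X,y)<F^{-1}(p-\varepsilon)\}\subseteq\hat{\mathcal C}(X)\subseteq\{y:s(X,y)\le F^{-1}(p+\varepsilon)\}.$$

Accuracy excludes procedures that reach the right coverage while ignoring the score.

**Proposition 1 (More data does not rescue the seedless baselines).** Let $K\ge2$ and $s(x,y)=x_y$ on $\mathbb R^K$. Consider laws with absolutely continuous inputs and a uniform true-label score. For every $n$ with $k\le n$, the supremum of $\rho_P$ over these laws is at least $1-1/K$ for standard split conformal. It is at least $1/2$ for seedless ReCal at any grid width. (Proof: Appendix A.)

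## 4 Without a seed, thresholds and atoms are obstacles

The remaining lower bounds use inputs in $(0,1)$ and the score $s_\circ(x,y)=y-1+x$.

**Theorem 1 (Seedless obstructions).** Let $K\ge3$ and $s=s_\circ$.

**(a)** Suppose a seedless threshold calibrator is $(\varepsilon,\frac18)$-accurate with $\rho_P\le\rho$ for every $P$ with $X\sim\mathrm{Unif}(0,1)$, where $0<\rho\le\frac15$. Then
$$n\ge\frac{K^2\alpha}{1600^2\,\varepsilon^2\rho^2}.$$

**(b)** Let $1/\theta$ be an integer and let $X$ be uniform on $1/\theta$ points. Any seedless procedure that is $(\varepsilon,\frac18)$-accurate for all $P$ with this input law has $\rho_P\ge\theta/2$ for one of them, whatever $n$ is. (Proof: Appendix A.)

## 5 PaceCal: pointwise agreement without a seed

Sort the labels of $x$ by score, breaking ties by label index, so that $s_{(1)}(x)\le\dots\le s_{(K)}(x)$. Let $c_x(t)=|\mathcal C_t(x)|$. Put $K_0=K$ and $K_{i+1}=\lceil\log_2(K_i+1)\rceil$. For an integer depth $h\ge0$, set
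$$L=2^h,\qquad B=3^h(K_h+1).$$
PaceCal stores $L$ thresholds. At a test input they propose $L$ set sizes, which are merged by the following rule.

**Merging set sizes.** A *block of order $d$* is a set $J=\{i2^d,\dots,(i+1)2^d-1\}$. It has three *marks*: $J^-=\min J-1$, $J^+=\max J$, and the last element $J^\circ$ of its lower half. For $d=0$, $J^\circ$ is its only element. Let $\mathrm{lev}(a,b)$ be the least order of a block containing both $a$ and $b$.

Define $\Phi_h$ on nonnegative integers $c_1\le\dots\le c_L$ recursively, starting from $\Phi_0(c_1)=c_1$. For $h\ge1$, put $m=L/2$ and
$$e_j=\mathrm{lev}(c_{m+1-j},c_{m+j}),\qquad 1\le j\le m .$$
The pairs are nested, so $e$ is nondecreasing. Let $J$ be the block of order $\Phi_{h-1}(e)$ that contains $c_m$, and set
$$\Phi_h(c)=\begin{cases}J^-&\text{if }c_1\le J^-,\\ J^+&\text{if }c_1>J^-\text{ and }c_L>J^+,\\ J^\circ&\text{otherwise.}\end{cases}$$

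An *ordered box* is a product $Q=\prod_{j=1}^L[a_j,b_j]$ of nonempty integer intervals in $\{0,\dots,K\}$ with $b_j\le a_{j+1}$.

**Lemma 1 (Few comparisons matter).** We have $c_1\le\Phi_h(c)\le c_L$. Each ordered box $Q$ has a set $A(Q)\subset\mathbb Z$, given explicitly in (3), such that:

1. $|A(Q)|\le B$;
2. $Q\subseteq\tilde Q$ implies $A(Q)\subseteq A(\tilde Q)$;
3. on $Q$, the value $\Phi_h(c)$ lies in $A(Q)$ and is determined by the bits $\mathbf 1\{c_j\le a\}$ for $j\le L$ and $a\in A(Q)$.

(Proof: Appendix B.)

**Weighting the labels that matter.** Put $\gamma=\varepsilon/(9L)$ and $u_j=p+(8j-3)\gamma$ for $1\le j\le L$. For a distribution function $G$ and $0\le r\le4\gamma$, the box
$$Q_x^G(r)=\prod_{j=1}^L\big[\,c_x(G^{-1}(u_j-r)),\ c_x(G^{-1}(u_j+r))\,\big]$$
is ordered and grows with $r$. Define
$$w_G(x,a)=\frac1\gamma\int_{2\gamma}^{3\gamma}\mathbf 1\{a\in A(Q^G_x(r))\}\,dr,\qquad W_G(x,t)=\frac1B\sum_{a=0}^{K-1}w_G(x,a)\,\mathbf 1\{s_{(a+1)}(x)\le t\}.$$
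Lemma 1 gives $0\le W_G\le1$. Averaging over $r$ makes the weights insensitive to small errors in $G$.

> **Algorithm 1 (PaceCal).** *Public:* $s,\alpha,\varepsilon,h$. *Each analyst:*
>
> 1. Form $\hat T(t)=\hat F(t)+\frac\gamma n\sum_{i=1}^nW_{\hat F}(X_i,t)$.
> 2. Store $t_j=\inf\{t:\hat T(t)\ge u_j\}$ for $j=1,\dots,L$.
> 3. At input $x$, return the first $\Phi_h(c_x(t_1),\dots,c_x(t_L))$ labels in score order.

At depth $h=0$ all weights equal one. PaceCal is then a threshold calibrator that inverts empirical coverage plus a small multiple of average set size.

**Theorem 2 (Upper bound).** Suppose $s(X,y)$ has a continuous law for each label $y$, and let $n\ge3L/\varepsilon$. Put
$$R_n=162\cdot12^h(K_h+1)\,\frac{\sqrt{\alpha/n}}{\varepsilon}.$$

**(i)** PaceCal has $\rho_P\le R_n$. For $h=0$, also $\chi_P\le R_n$.

**(ii)** For every sample and every $x$,
$$\mathcal C_{S_{(k)}}(x)\subseteq\hat{\mathcal C}(x)\subseteq\mathcal C_{\hat F^{-1}(p+\varepsilon)}(x).$$
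Marginal coverage lies in $[1-\alpha,\,1-\alpha+\varepsilon]$.

**(iii)** With probability at least $1-\min\{R_n,2e^{-2n\gamma^2}\}$, simultaneously for all $x$,
$$\mathcal C_{F^{-1}(p)}(x)\subseteq\hat{\mathcal C}(x)\subseteq\mathcal C_{F^{-1}(p+\varepsilon)}(x).$$
(Proof: Appendix B.)

**Corollary 1 (Sample size).** Let $0<\rho\le1$. For the laws in Theorem 2, PaceCal with $h=\log^*K$ has $\rho_P\le\rho$ and is $(\varepsilon,\rho)$-accurate whenever
$$n\ge486^2\cdot144^{\log^*K}\,\frac{\alpha}{\varepsilon^2\rho^2}.$$
With $h=0$, it suffices that $n\ge162^2(K+1)^2\alpha/(\varepsilon^2\rho^2)$, which matches Theorem 1(a). (Proof: Appendix B.)

The algorithm uses scores only through comparisons, so continuity can be removed. Fix a Borel injection $\iota$ of the input space into $\mathbb R$. Each analyst attaches a private uniform variable $U$ to every calibration and test input. It then compares the keys $(s(x,y),\iota(x),U)$ lexicographically.

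**Corollary 2 (Every score and every distribution).** Let $n\ge3L/\varepsilon$ and $\theta=\sup_xP(X=x)$. For every $s$ and $P$, PaceCal run on keys has marginal coverage in $[1-\alpha,1-\alpha+\varepsilon]$, is $(\varepsilon,R_n)$-accurate, and satisfies
$$\rho_P\le R_n+2^h\theta .$$
If $\theta=0$, the output almost surely does not depend on the variables $U$, so they can be dropped and the procedure is deterministic. (Proof: Appendix B.)

## 6 Lower bounds: samples, churn, and labels

**Theorem 3 (Lower bounds with a seed).** Let $K\ge3$ and $s=s_\circ$. Consider any procedure, with or without a shared seed, that is $(\varepsilon,\frac18)$-accurate for every $P$ with $X\sim\mathrm{Unif}(0,1)$. Take suprema over these laws.

**(a)** We have
$$\sup_P\rho_P\ge\frac{\sqrt{\alpha/n}}{23\,\varepsilon},\qquad \sup_P\chi_P\ge(K-2)\frac{\sqrt{\alpha/n}}{23\,\varepsilon}.$$

**(b)** If $\sup_P\rho_P\le\frac1{12}$, then $n\ge(\log^*K)/8$. (Proof: Appendix C.)

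Part (a) applies the coin argument of Impagliazzo et al. and PRP to all labels at once. Together with Theorem 2, it shows that depth zero has minimax churn up to an absolute constant.

Theorem 1(b), Corollary 2 and Theorem 3(a) also determine the best worst-case disagreement without a seed. If $R_n\le\frac18$ at depth $\log^*K$, then over laws whose input atoms have mass at most $\theta$ it equals
$$\frac{\sqrt{\alpha/n}}{\varepsilon}+\theta$$
up to a factor $2^{O(\log^*K)}$. By Theorem 3(b), this factor cannot be replaced by a constant.

## 7 Discussion, limitations, and future work

PRP show that seedless identity is impossible over absolutely continuous inputs. On that same class, seedless pointwise agreement is attainable at the seeded rate for every fixed $K$.

Three limitations remain. First, the guarantee averages over test inputs, so it does not provide one classifier that can be hashed and audited. Second, the constants are too large to certify practical sample sizes, and we report no experiments. Third, the dependence on $K$ is known only between orders $\log^*K$ and $144^{\log^*K}$. We do not know whether a seedless procedure can be polynomial in $\log^*K$.

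# Appendix

## A Proofs for Sections 3 and 4

### Proof of Proposition 1

Take $Y\equiv1$ and independent input coordinates, with the first uniform on $(0,1)$. Let $z_1<\dots<z_{K-1}$ cut the continuous law of $S_{(k)}$ into $K$ cells of equal probability. For $y\ge2$, let coordinate $y$ be uniform on $(z_{y-1},z_{y-1}+b)$.

With probability $1-1/K$, some $z_j$ lies strictly between the two thresholds. On that event the sets differ once $b$ is small enough. Fatou's lemma gives $\liminf_{b\downarrow0}\rho_P\ge1-1/K$.

Seedless ReCal outputs $\beta\lceil S_{(k)}/\beta\rceil$. Translate the first coordinate so that $S_{(k)}$ has median zero, and let the second be uniform on $(0,\beta)$. Label $2$ is then included exactly when $S_{(k)}>0$. The runs disagree on it with probability $1/2$. ∎

### The coin family

Fix an input law on $(0,1)$. Under $P_\mu$, the label is independent of $X$. It equals $1$ with probability $\mu$ and $K$ otherwise. Let $\mu\in[\mu_-,\mu_+]$, where $\mu_\pm=p\pm2\varepsilon$. Since $\mu\ge1/4$ and $1-\mu\ge\alpha/2$, we have $\mu(1-\mu)\ge v:=\alpha/8$.

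For the score $s_\circ$, we have $F^{-1}(p+\varepsilon)<1$ at $\mu_+$, and $F^{-1}(p-\varepsilon)>K-1$ at $\mu_-$. Accuracy therefore gives, for $2\le y\le K-1$,
$$\mathbb P_{\mu_+}[y\in\hat{\mathcal C}(X)]\le\tfrac18,\qquad \mathbb P_{\mu_-}[y\in\hat{\mathcal C}(X)]\ge\tfrac78.\tag{1}$$

Let $E$ be an event determined by the sample and by independent variables whose law does not depend on $\mu$. Put $g(\mu)=\mathbb P_\mu(E)$ and $N=\#\{i:Y_i=1\}$. Then $g$ is a polynomial, and differentiating the likelihood gives $g'=\mathrm{Cov}_\mu(\mathbf 1_E,N)/(\mu(1-\mu))$. As in PRP's Appendix C, Cauchy–Schwarz yields
$$|g'|\le\sqrt{n\,g(1-g)/v}\le\tfrac12\sqrt{n/v}.\tag{2}$$

### Proof of Theorem 1

**(a)** Clip $\tau$ to $[0,K]$, which does not change the sets. Two such thresholds give different sets at a uniform $X$ with probability exactly $\min\{1,|\tau-\tau'|\}$. The thresholds are independent because there is no seed. By Fubini's theorem, each $\mu$ has a number $a_\mu$ with
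$$\mathbb E_\mu\min\{1,|\tau-a_\mu|\}\le\rho.$$
By Markov's inequality, $I_\mu=(a_\mu-5\rho,a_\mu+5\rho)$ contains $\tau$ with probability at least $4/5$ under $\mu$.

Suppose $|\mu-\mu'|\le\sqrt{v/n}$. By (2), $I_\mu$ has probability at least $3/10$ under $\mu'$, so it meets $I_{\mu'}$. Hence $|a_\mu-a_{\mu'}|\le10\rho$. Writing $z=4\varepsilon\sqrt{n/v}$ and chaining these bounds gives
$$a_{\mu_-}-a_{\mu_+}\le10\rho\lceil z\rceil .$$

A threshold above $5/4$ includes label $2$ with probability at least $1/4$. So (1) gives $\mathbb P_{\mu_+}[\tau\le5/4]\ge1/2$, and hence $a_{\mu_+}\le5/4+5\rho$. The same argument for label $K-1$ gives $a_{\mu_-}\ge K-5/4-5\rho$. Also, (1) and (2) imply $z/2\ge3/4$, so $z+2\le7z/3$. Therefore
$$\frac K6\le K-\frac52\le10\rho(z+2)\le\frac{70}3\rho z .$$
Thus $K\le560\sqrt8\,\rho\varepsilon\sqrt{n/\alpha}\le1600\,\rho\varepsilon\sqrt{n/\alpha}$.

**(b)** Let $g_x(\mu)=\mathbb P_\mu[2\in\hat{\mathcal C}(x)]$. By (1), the average over $x$ of $g_x(\mu_+)+1-g_x(\mu_-)$ is at most $1/4$. So some atom $x$ has $g_x(\mu_+)\le1/4$ and $g_x(\mu_-)\ge3/4$. By continuity, $g_x(\mu)=1/2$ for some $\mu$. Independent runs then disagree at $x$ with probability at least $1/2$, and $x$ has mass $\theta$. ∎

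## B Proofs for Section 5

### Proof of Lemma 1

We use induction on $h$, for all $K$ at once. For $h=0$, take $A(Q)=\{0,\dots,K\}$. Now let $h\ge1$.

*The value lies in $[c_1,c_L]$.* By induction, $d=\Phi_{h-1}(e)$ lies in $[e_1,e_m]$. In the first case of the definition, $c_1\le J^-<c_m$. In the second, $c_m\le J^+<c_L$. In the third, $J$ contains $c_1$ and $c_L$, so $e_m\le d$ and hence $d=e_m$. If $d=0$, then $c_1=J^\circ=c_L$. Otherwise $c_1$ and $c_L$ lie in different halves of $J$, so $c_1\le J^\circ<c_L$.

*Definition of $A(Q)$.* For $Q=\prod_j[a_j,b_j]$, put
$$Q'=\prod_{j=1}^m\big[\,\mathrm{lev}(b_{m+1-j},a_{m+j}),\ \mathrm{lev}(a_{m+1-j},b_{m+j})\,\big].$$
The function $\mathrm{lev}$ is nondecreasing under inclusion of intervals, and $[a_{m+1-j},b_{m+j}]\subseteq[b_{m-j},a_{m+j+1}]$ for $j<m$. So $Q'$ is an ordered box in $\{0,\dots,K_1\}^m$. Moreover $e\in Q'$ whenever $c\in Q$.

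Let $d_Q=\mathrm{lev}(b_m,a_{m+1})$. For $d\ge d_Q$, let $J_d$ be the block of order $d$ containing $[b_m,a_{m+1}]$. Define
$$A(Q)=\bigcup_{d\in A(Q'),\ d\ge d_Q}\{J_d^-,J_d^\circ,J_d^+\},\tag{3}$$
where $A(Q')$ is taken at depth $h-1$ with $K_1$ in place of $K$.

*Property 1.* We have $|A(Q)|\le3|A(Q')|\le3^h(K_h+1)$.

*Property 2.* If $Q\subseteq\tilde Q$, then $Q'\subseteq\tilde Q'$, so $A(Q')\subseteq A(\tilde Q')$. The middle interval $[\tilde b_m,\tilde a_{m+1}]$ is a nonempty subset of $[b_m,a_{m+1}]$. Hence $d_{\tilde Q}\le d_Q$, and both boxes have the same $J_d$ for $d\ge d_Q$. Every term of (3) for $Q$ therefore also occurs for $\tilde Q$.

*Property 3.* Let $c\in Q$ and $d\in A(Q')$. The interval $[c_{m+1-j},c_{m+j}]$ contains $[b_m,a_{m+1}]$. If $d<d_Q$, then $e_j\le d$ is false throughout $Q$. If $d\ge d_Q$, then
$$e_j\le d\iff c_{m+1-j}>J_d^-\ \text{ and }\ c_{m+j}\le J_d^+ .$$
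So the bits of $c$ at $A(Q)$ determine the bits of $e$ at $A(Q')$. By induction they determine $d=\Phi_{h-1}(e)$, which lies in $A(Q')$ and satisfies $d\ge e_1\ge d_Q$.

The block of order $d$ containing $c_m$ also contains $c_{m+1}$, so it is $J_d$. The choice among its three marks uses only comparisons with $J_d^-$ and $J_d^+$, and all three marks belong to $A(Q)$. ∎

### Proof of Theorem 2

We use the DKW inequality (Massart, 1990): the empirical distribution function of $n$ i.i.d. variables has uniform error above $z$ with probability at most $2e^{-2nz^2}$. Integrating shows that the mean squared uniform error is at most $1/n$.

**Step 1: validity.** Since $\hat F\le\hat T\le\hat F+\gamma$,
$$\hat F^{-1}(u_j-\gamma)\le t_j\le\hat F^{-1}(u_j).\tag{4}$$
By Lemma 1, $\mathcal C_{t_1}\subseteq\hat{\mathcal C}\subseteq\mathcal C_{t_L}$. The condition on $n$ gives $1/n\le3\gamma$. Thus $n(u_1-\gamma)=n(p+4\gamma)\ge p(n+1)$, and $t_1\ge S_{(k)}$. Also $t_L\le S_{(\lceil nu_L\rceil)}$, and
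$$\frac{\lceil nu_L\rceil}{n+1}\le u_L+3\gamma\le p+\varepsilon.$$
Since $F$ is continuous, $\mathcal C_{S_{(i)}}$ has marginal coverage $i/(n+1)$. This proves (ii).

**Step 2: localization.** Let $\eta=\sup\{|\hat F(t)-F(t)|:F(t)\ge p\}$. Almost surely $\hat F=G_n\circ F$, where $G_n$ is the empirical distribution function of the uniform variables $F(S_i)$. The process $G_n(u)/u$ is a martingale as $u$ decreases from $1$ to $p$. Doob's inequality gives
$$\mathbb E\eta^2\le\mathbb E\sup_{p\le u\le1}\Big(\frac{G_n(u)}u-1\Big)^2\le\frac{4\alpha}{np}\le\frac{8\alpha}n.\tag{5}$$

Call a sample *good* if $\eta\le\gamma$. For a good sample and $u_1-3\gamma\le u\le u_L+3\gamma$, we have $p<u-\eta$ and $u+\eta\le p+\varepsilon$. We claim that
$$F^{-1}(u-\eta)\le\hat F^{-1}(u)\le F^{-1}(u+\eta).\tag{6}$$
Indeed, $\hat F\ge u$ at $F^{-1}(u+\eta)$. For $t$ just below $F^{-1}(u-\eta)$ we have $p\le F(t)<u-\eta$, so $\hat F(t)<u$.

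Combining (4) and (6), a good sample satisfies
$$F^{-1}(u_j-2\gamma)\le t_j\le F^{-1}(u_j+\gamma).\tag{7}$$
This gives the inclusions in (iii). The probability of a bad sample is at most $2e^{-2n\gamma^2}$ by DKW. By (5), it is also at most $\sqrt{8\alpha/n}/\gamma\le R_n$. This proves (iii).

**Step 3: the weights are stable.** For a good sample and $r\in[2\gamma,3\gamma]$, (6) gives
$$Q_x^F(r-\eta)\subseteq Q_x^{\hat F}(r)\subseteq Q_x^F(r+\eta)\subseteq Q_x^F(4\gamma).$$
Fix $x$ and $a$, and put $\psi(r)=\mathbf 1\{a\in A(Q_x^F(r))\}$. By property 2, the integrand defining $w_{\hat F}(x,a)$ lies between $\psi(r-\eta)$ and $\psi(r+\eta)$. Shifting the interval of integration by $\eta$ changes the integral of $\psi$ by at most $\eta$. Hence
$$|w_{\hat F}(x,a)-w_F(x,a)|\le\eta/\gamma.$$
Both weights vanish outside $A(Q_x^F(4\gamma))$, which has at most $B$ elements. Therefore
$$\sup_{x,t}|W_{\hat F}(x,t)-W_F(x,t)|\le\eta/\gamma.\tag{8}$$
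This holds for every $x$, so it applies to the calibration inputs without sample splitting.

**Step 4: the thresholds are stable.** Put $W(t)=\mathbb E\,W_F(X,t)$ and $T=F+\gamma W$. Both functions are nondecreasing. They are continuous because no $s(X,y)$ has an atom. Let
$$\xi=\sup_t\Big|\frac1n\sum_{i=1}^nW_F(X_i,t)-W(t)\Big|.$$
The function $W_F(x,\cdot)$ is the distribution function of a variable in $\mathbb R\cup\{\infty\}$. Given the inputs, draw such a variable $V_i$ independently for each $X_i$. The average above is the conditional expectation of the empirical distribution function of the i.i.d. variables $V_i$. Jensen's inequality and DKW give $\mathbb E\xi\le n^{-1/2}$.

Let $\zeta=2\eta+\gamma\xi$. For a good sample, (8) shows that $|\hat T(t)-T(t)|\le\zeta$ whenever $F(t)\ge p$. By (7), this covers a neighborhood of each $t_j$. Now $\hat T(t_j)\ge u_j$ by right-continuity, and $\hat T(t)<u_j$ for $t<t_j$. Continuity of $T$ gives $|T(t_j)-u_j|\le\zeta$.

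Use primes for the second analyst. Since $F$ and $W$ are both nondecreasing, two good samples satisfy
$$\gamma\,|W(t_j)-W(t_j')|\le|T(t_j)-T(t_j')|\le\zeta+\zeta'.\tag{9}$$

**Step 5: agreement.** Fix two good samples. By (7), both vectors $(c_x(t_j))_j$ and $(c_x(t'_j))_j$ lie in $Q_x^F(2\gamma)$, for every $x$.

Suppose the sets differ at $x$. By property 3, there are $j$ and $a\in A(Q_x^F(2\gamma))$ such that exactly one of $c_x(t_j)$ and $c_x(t_j')$ is at most $a$. Then $0\le a\le K-1$ and
$$\min\{t_j,t_j'\}<s_{(a+1)}(x)\le\max\{t_j,t_j'\}.$$
Property 2 gives $w_F(x,a)=1$. Summing over $j$ and $a$, integrating over $x$, and using (9),
$$\mathbb P_X[\hat{\mathcal C}(X)\ne\hat{\mathcal C}'(X)]\le B\sum_{j=1}^L|W(t_j)-W(t_j')|\le\frac{LB}{\gamma}(\zeta+\zeta').$$
For $h=0$ we have $BW(t)=\mathbb E|\mathcal C_t(X)|$, so the middle expression equals the conditional churn.

If either sample is bad, disagreement is at most $1\le B$. For $h=0$, churn is at most $K\le B$. So both quantities in (i) are at most
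$$\frac{2LB}{\gamma}\,\mathbb E\zeta+2B\,\mathbb P[\eta>\gamma]\le\frac{2LB}{\gamma\sqrt n}\big(3\sqrt{8\alpha}+\gamma\big)\le\frac{18LB}{\gamma}\sqrt{\frac\alpha n}=R_n .$$
Here we used (5), $\gamma\le\alpha/36$, and $L^2B=12^h(K_h+1)$. ∎

### Proof of Corollary 1

Let $b_0=1$ and $b_{i+1}=2^{b_i}$, so that $K\le b_h$ for $h=\log^*K$. If $K_i\le b_{l+1}+1$, then
$$K_{i+1}\le\lceil\log_2(2^{b_l}+2)\rceil\le b_l+1.$$
Iterating gives $K_h\le2$. Each stated sample size therefore makes $R_n\le\rho$. Each also implies $n\ge3L/\varepsilon$, because $\alpha\ge4\varepsilon$. Apply Theorem 2. ∎

### Proof of Corollary 2

*Reduction to continuous scores.* Let $\nu$ be the law of the key $(s(X,y),\iota(X),U)$ when $y$ is an independent uniform label. It has no atoms. Put $H(z)=\nu\{z':z'\preceq z\}$. For $Z\sim\nu$, the moment $\mathbb E H(Z)^l$ is the probability that $Z$ is the largest of $l+1$ independent keys. It equals $1/(l+1)$, so $H(Z)$ is uniform.

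The key law of each label is at most $K\nu$. Applying $H$ to keys thus defines a real score on inputs $(X,U)$ with a continuous law for every label.

Almost surely, $H$ preserves every comparison the algorithm makes. It is nondecreasing, and keys from independent observations almost surely have different $H$-values. Unequal keys from one observation differ in their first coordinate. If their $H$-values coincide, that value equals $H(q,0,0)$ for a rational $q$, which has probability zero.

Theorem 2 now gives the coverage claim. It also bounds disagreement by $R_n$ if both analysts attach the same $U$ to the test input.

*Private test variables.* Each stored threshold is the key of a calibration input and a label. Redrawing the second analyst's test variable can change its output only if $\iota(X)$ equals the second coordinate of one of its $L$ thresholds. This has probability at most $L\theta$. If $\theta=0$, all inputs are almost surely distinct, so no comparison is decided by $U$.

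*Accuracy.* By (4), the first coordinates of all thresholds lie between the empirical $(u_1-\gamma)$- and $u_L$-quantiles of the original scores. Represent these scores as $F^{-1}$ of i.i.d. uniform variables, and apply (5) and (6) to those variables. Both quantiles then lie in $[F^{-1}(p),F^{-1}(p+\varepsilon)]$ with probability at least $1-R_n$. This implies the inclusions in Definition 1. ∎

## C Proof of Theorem 3

In both parts, $X$ is uniform and independent of $Y$. Let $Z$ consist of the test input and the shared seed. Its law does not depend on the label distribution. Given $Z$, the two output sets are i.i.d.

**(a)** Use the coin family. Fix $2\le y\le K-1$, and put $g(\mu)=\mathbb P_\mu[y\in\hat{\mathcal C}(X)\mid Z]$. Given $Z$, the runs disagree on $y$ with probability $2g(1-g)$.

The function $\Psi(u)=\int_0^u2\sqrt{z(1-z)}\,dz$ is $1$-Lipschitz, with $\Psi(1)=\pi/4$. By (2),
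$$\int_{\mu_-}^{\mu_+}2g(1-g)\,d\mu\ge\sqrt{\frac vn}\int_{\mu_-}^{\mu_+}|(\Psi\circ g)'|\,d\mu\ge\sqrt{\frac vn}\Big(\frac\pi4-g(\mu_+)-\big(1-g(\mu_-)\big)\Big).$$
By (1), the bracket has expectation at least $\pi/4-1/4>1/2$. For uniform $\mu$, the runs therefore disagree on $y$ with probability at least
$$\frac{\sqrt{v/n}}{8\varepsilon}\ge\frac{\sqrt{\alpha/n}}{23\,\varepsilon}.$$
One label gives the bound on $\rho_P$. Summing over the $K-2$ labels gives the bound on $\chi_P$.

**(b)** Put $M=4n$. We use the following case of the Erdős–Rado (1952) bound, in the form stated by Alon et al. (2019). Let $\mathrm{twr}_1(z)=z$ and $\mathrm{twr}_{i+1}(z)=2^{\mathrm{twr}_i(z)}$. If
$$K\ge\mathrm{twr}_M(21M^2\log_2M),\tag{10}$$
then every coloring of the $M$-subsets of $\{1,\dots,K\}$ with at most $M$ colors has a set of $7M$ elements whose $M$-subsets all have one color. Suppose (10) holds.

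For a set of labels $D=\{y_1<\dots<y_M\}$, let $Y$ be uniform on $D$. An accurate output has size in $[y_1-1,y_M]$. Let $N_D(Z)$ be the value that $|\hat{\mathcal C}(X)|$ takes with conditional probability above $3/4$, if there is one.

When no such value exists, conditional disagreement is at least $1/4$. This case has probability at most $4\cdot\frac1{12}=\frac13$. When $N_D(Z)$ exists but lies outside $[y_1-1,y_M]$, accuracy fails with conditional probability above $3/4$. This case has probability at most $\frac43\cdot\frac18=\frac16$. Hence some $j\in\{1,\dots,M-1\}$ satisfies
$$\mathbb P\big[N_D(Z)\text{ exists and lies in }[y_j-1,y_{j+1}]\big]>\frac1{2M}.\tag{11}$$

Color $D$ by the least such $j$, and take a homogeneous set of size $7M$, with color $j$. Keep its $j-1$ smallest and $M-j-1$ largest elements. Split $6M$ of the remaining elements into $2M$ consecutive triples. For $i\le2M$, let $D_i$ consist of the kept elements and the last two elements of triple $i$. The intervals in (11) for $D_1,\dots,D_{2M}$ are pairwise disjoint.

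Any two of these sets share $M-2$ labels, so their sample laws are within total variation $2n/M=1/2$. If $N_{D_i}(Z)$ exists, it thus has conditional probability above $1/4$ under $D_l$. It must then equal $N_{D_l}(Z)$ whenever the latter exists. So the $2M$ events in (11) are pairwise disjoint. Their probabilities sum to more than one, a contradiction.

Therefore (10) fails. Since $\log^*(21M^2\log_2M)\le M$ for $M\ge4$, we obtain $\log^*K\le2M=8n$. ∎
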